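# How Many Linear Pieces Does a Least Upper Bound Projection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of the generalized reduced linear program for Markov decision processes (MDPs) rests on the least upper bound projection. With $k$ features and $n$ states, this projection assembles its output from up to $n$ functions in the span of the features, which we call *pieces*. We determine how few pieces can suffice.

We consider all model-independent projections, linear or not, that commute with adding a function from the span and give at most one fixed point on every MDP with discount factor $\alpha$. For $k\ge3$ and $\alpha\ge k^{-1/2}$, the number of pieces needed for the worst feature matrix is

$$\Big(\Theta\Big(\frac{\alpha^2k}{1-\alpha}\Big)\Big)^{(k-2)/2}.$$

This number is independent of $n$, but it is superexponential in $k$ at every fixed $\alpha$. If the commutation property is weakened to exactness on the span, then $2^{\Theta(k)}$ pieces are necessary and sufficient for a max-norm contraction at fixed $\alpha$.

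## I. Introduction

Many methods for large MDPs alternate a Bellman update with a projection that makes the result compact. The Bellman operator contracts in the max-norm, whereas a projection onto the span of the features can expand that norm. The combined iteration may therefore diverge or have several fixed points [5], [6].

Lakshminarayanan and Bhatnagar [1] avoid this mismatch by leaving the span. Their least upper bound (LUB) projection solves one linear program per state and takes the pointwise minimum of the solutions. This gives a contraction for every feature matrix and every discount factor. However, an iterate may need as many weight vectors as there are states. This paper finds how much of that cost is unavoidable.

## II. Markov Decision Processes

An MDP has a finite state set $S$ of size $n$, finitely many actions, rewards $g_a$, transition matrices $P_a$ and a discount factor $\alpha\in(0,1)$. The Bellman operator $TJ=\max_a(g_a+\alpha P_aJ)$ is an $\alpha$-contraction in $\|\cdot\|_\infty$, with fixed point $J^*$.

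**Assumption 1:** The $n\times k$ feature matrix $\Phi$ has rank $k\ge3$, and its first column is $\mathbf 1$.

We write $L$ for the column span of $\Phi$, and set

$$\varepsilon=\min_{v\in L}\|J^*-v\|_\infty,\qquad \operatorname{sp}(y)=\max y-\min y.$$

The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\omega_D$ is the volume of that ball in $\mathbb R^D$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A *projection* is any map $\Pi:\mathbb R^n\to\mathbb R^n$. It may depend on $\Phi$ and $\alpha$, but not on the rewards or transitions, and it need not be idempotent.

**Lemma 1:** Let $\Pi$ fix every element of $L$ and be $\lambda$-Lipschitz in the max-norm, with $\lambda\alpha\le(1+\alpha)/2$. Then $\Pi T$ is a contraction, and its fixed point $V$ obeys

$$\|J^*-V\|_\infty\le\frac{2(1+\lambda)\varepsilon}{1-\alpha}.$$

*Proof:* The contraction factor is at most $\lambda\alpha$. Comparing $J^*$ with a nearest point of $L$ gives $\|\Pi J^*-J^*\|_\infty\le(1+\lambda)\varepsilon$. Hence $\|V-J^*\|_\infty\le\lambda\alpha\|V-J^*\|_\infty+(1+\lambda)\varepsilon$. ∎

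## III. Least Upper Bound Projection

With unrestricted weights, the LUB operator of [1] is $\Gamma=\Pi_\Gamma T$, where

$$(\Pi_\Gamma y)(s)=\min\{u(s):u\in L,\ u\ge y\}.\tag{1}$$

It is shown in [1] that $\Gamma$ has a unique fixed point, and that this point lies within $2\varepsilon/(1-\alpha)$ of $J^*$.

**Definition 2:** A projection *has $N$ pieces* if, for every $y$, there are $u_1,\dots,u_N\in L$ such that $(\Pi y)(s)\in\{u_1(s),\dots,u_N(s)\}$ for all $s$.

The pieces of $\Pi_\Gamma$ are the distinct solutions of the programs (1). The definition also covers barycentric interpolation and regression trees with linear leaves. The partition of the states may depend on $y$.

**Definition 3:** A projection with $\Pi0=0$ is *admissible* if:

- **(P1)** $\Pi(y+v)=\Pi y+v$ for all $y\in\mathbb R^n$ and $v\in L$;
- **(P2)** $\Pi T$ has at most one fixed point for every MDP on $S$ with discount factor $\alpha$.

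Let $N^*(k,\alpha)$ be the least $N$ such that every $\Phi$ obeying Assumption 1, for every $n$, has an admissible projection with $N$ pieces.

Property (P1) makes the iteration invariant under reward shaping by a potential in $L$. It holds for least squares, and a change of variables in (1) gives it for $\Pi_\Gamma$. So $\Pi_\Gamma$ is admissible.

### A. Earlier work

The sequel to [1] controls the error of the relaxed linear program when a few states conically cover all feature vectors [2]. Shariff and Szepesvári [3] turn this condition into a planner. Both papers note that a cover can require all $n$ states. Zanette et al. [4] allow limited extrapolation from anchor states. Gordon [5] proves convergence for averagers and shows that a fitter which exaggerates differences can fail. Zanette [7] proves a lower bound on the number of batch queries by counting spherical caps.

In Banach space theory, the case of one piece is the problem of projection constants. Every $k$-dimensional subspace admits a linear projection of norm at most $\sqrt k$ [8], so

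$$N^*(k,\alpha)=1\quad\text{for }\alpha<k^{-1/2}.$$

The order $\sqrt k$ is attained [9], and Lipschitz projections do no better [10]. Exponential lower bounds on the rank of bounded linear operators that fix a subspace go back to [11].

**Motivation for this work:** At a fixed discount factor, the bounds in [7] and [11] are singly exponential, and they count queries or dimensions. They leave two questions unanswered.

- How many pieces does an admissible projection need?
- Can a pointwise minimum of boundedly many functions in $L$ retain the contraction property and the order of the error bound of $\Gamma$?

Sections IV–VII answer the first question, and Section VIII answers the second.

## IV. Linearizing a Projection

The first lemma is a quantitative form of Gordon's observation [5].

**Lemma 4:** If $\Pi$ is admissible, then $\operatorname{sp}(\Pi y_1-\Pi y_2)\le\operatorname{sp}(y_1-y_2)/\alpha$ for all $y_1,y_2$.

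*Proof:* Suppose not, and put $z_i=\Pi y_i$. By (P1), adding $t\mathbf 1$ to $y_1$ adds $t\mathbf 1$ to $z_1$. Since $\alpha\neq1$, we may therefore arrange that $\min(y_1-y_2)=\alpha\min(z_1-z_2)$.

Every entry of $y_1-y_2$ then lies between $\alpha\min(z_1-z_2)$ and $\alpha\max(z_1-z_2)$. So $y_1-y_2=\alpha P(z_1-z_2)$ for some stochastic matrix $P$. Give every action the transition matrix $P$ and the reward $y_2-\alpha Pz_2$. Then $Tz_i=y_i$, so $z_1\ne z_2$ are both fixed points of $\Pi T$. This contradicts (P2). ∎

For a partition $\mathcal P$ of $S$, let $L_{\mathcal P}$ be the space of vectors that agree on each block with some element of $L$.

**Lemma 5:** Let $\Pi$ be Lipschitz and have $N$ pieces. At almost every $y$, its derivative exists and has range in $L_{\mathcal P}$ for some $\mathcal P$ with at most $N$ blocks.

*Proof:* The finitely many closed sets $Y_{\mathcal P}=\{y:\Pi y\in L_{\mathcal P}\}$ cover $\mathbb R^n$. By Rademacher's theorem, $\Pi$ is differentiable almost everywhere. The component of $\Pi$ orthogonal to $L_{\mathcal P}$ is Lipschitz and vanishes on $Y_{\mathcal P}$. Its derivative therefore vanishes almost everywhere on $Y_{\mathcal P}$. ∎

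**The hard features.** Put $D=k-2$. Let $S=-S$ be a finite subset of the unit sphere of $\mathbb R^{D+1}$ that comes within distance $h$ of every point of the sphere. The state $s$ has feature vector $(1,s)$. We take $h\le1/(2\sqrt{k-1})$ small enough, in terms of $k$ and $\alpha$ only, for the two applications of Lemma 7 below.

**Lemma 6:** Suppose these features have an admissible projection with $N$ pieces. Then there are a partition of $S$ into at most $N$ blocks and vectors $\mu_x\in\mathbb R^S$, $x\in S$, such that $x\mapsto\mu_x$ is affine on each block and

$$\sum_s\mu_x(s)\,s=x,\qquad\|\mu_x-\mu_{x'}\|_1\le\frac2\alpha\qquad\text{for all }x,x'\in S.\tag{2}$$

*Proof:* Fix a state $s_0$ and replace $\Pi y$ by $\Pi y+\big(y(s_0)-(\Pi y)(s_0)\big)\mathbf 1$. This preserves (P1), the number of pieces and the inequality of Lemma 4. It also makes the map Lipschitz.

Let $A$ be a derivative given by Lemma 5, and let $\mu_x$ be its row indexed by $x$. The columns of $A$ lie in $L_{\mathcal P}$, so $\mu_x$ is affine on blocks. By (P1), $A\Phi=\Phi$, which gives the identity in (2). Lemma 4 gives

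$$|(\mu_x-\mu_{x'})^\top y|\le\operatorname{sp}(Ay)\le2\|y\|_\infty/\alpha$$

for all $y$, which is the inequality in (2). ∎

## V. A Simple Bound

We show that a block can occupy only a small part of the sphere. For a unit vector $z$, let $\pi_z$ be the orthogonal projection onto $z^\perp$.

**Lemma 7:** Let $G$ be a nonempty subset of one block, and let $U$ be the set of points of the sphere within distance $h$ of $G$. Suppose that $\langle x,z\rangle\ge b>0$ for all $x\in U$, and that

$$\sum_s|\mu_x(s)-\mu_{x'}(s)|\,|\pi_zs|\le\rho\qquad\text{for all }x,x'\in G.\tag{3}$$

If $(1+h)^D-1\le(\rho\sqrt k/D)^D$, then

$$\operatorname{area}(U)\le\frac{k\,\omega_D}{b}\Big(\frac{\rho\sqrt k}{D}\Big)^D.$$

*Proof:* Let $\Omega=\pi_z(\operatorname{conv}G)$. We first show that

$$\operatorname{vol}_D(\Omega)\le(k-1)\,\omega_D\,(\rho\sqrt k/D)^D.\tag{4}$$

We may assume that this volume is positive. Extend $\mu$ affinely to $\operatorname{conv}G$. The identity in (2) and the bound (3) persist there.

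Let $Y,Y'$ be independent and uniform on $\operatorname{conv}G$, relative to its affine hull. Put $X=\pi_zY$ and $X'=\pi_zY'$, and let $\Sigma$ be the covariance of $X$ on $z^\perp$. With $Z_s=\mu_Y(s)-\mu_{Y'}(s)$, we have

$$X-X'=\sum_sZ_s\,\pi_zs.$$

*Step 1: moments.* Each $Z_s$ is a linear functional of $Y-Y'$. It is therefore zero or has a symmetric log-concave density. In the latter case, $F(t)=\Pr(|Z_s|>t)$ is log-concave with $F(0)=1$, so $F(t+t')\le F(t)F(t')$. Integrating over $t,t'\ge0$ gives the classical inequality

$$\mathbf EZ_s^2\le2(\mathbf E|Z_s|)^2.$$

*Step 2: trace.* The vector $\Sigma^{-1/2}(X-X')$ is centered and has covariance $2I$. By Cauchy–Schwarz, Step 1 and (3),

$$\begin{aligned}
\operatorname{tr}\Sigma^{1/2}
&=\tfrac12\sum_s\mathbf E\big[Z_s\,\langle\pi_zs,\Sigma^{-1/2}(X-X')\rangle\big]\\
&\le\tfrac1{\sqrt2}\sum_s(\mathbf EZ_s^2)^{1/2}|\pi_zs|
\le\sum_s\mathbf E|Z_s|\,|\pi_zs|\le\rho.
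\end{aligned}$$

Hence $\det\Sigma^{1/2}\le(\rho/D)^D$.

*Step 3: volume.* The density of $X$ is concave on $\Omega$, since it is either constant or proportional to the length of a chord of $\operatorname{conv}G$. Comparison with the cone under its maximum bounds it by $(D+1)/\operatorname{vol}_D(\Omega)$.

Thus $\Sigma^{-1/2}(X-\mathbf EX)$ has density at most $1/(\omega_DR^D)$, where $R$ is defined by

$$\omega_DR^D=\frac{\operatorname{vol}_D(\Omega)}{(D+1)\det\Sigma^{1/2}}.$$

Under this density bound, the second moment is minimized by the uniform distribution on $R\mathbb B$. So $DR^2/(D+2)\le D$, that is, $R\le\sqrt k$. With Step 2, this proves (4).

Finally, $\pi_z$ maps $U$ injectively into $\Omega+h\mathbb B$, with Jacobian at least $b$. Since $\Omega\subset\mathbb B$ is convex, Steiner's formula and the monotonicity of intrinsic volumes give

$$\operatorname{vol}_D(\Omega+h\mathbb B)\le\operatorname{vol}_D(\Omega)+\big((1+h)^D-1\big)\omega_D.$$

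The result follows from (4) and the condition on $h$. ∎

**Theorem 8:** Every admissible projection for the hard features with $N$ pieces satisfies

$$N\ge\frac1{k^3}\Big(\frac{\alpha(k-2)}{2\sqrt k}\Big)^{k-2}.$$

*Proof:* Every state $x$ has $\langle x,z\rangle\ge(k-1)^{-1/2}$ for one of the $2(k-1)$ signed coordinate vectors $z$. Split each block into groups accordingly. By (2), Lemma 7 applies to each group with $\rho=2/\alpha$ and $b=1/(2\sqrt{k-1})$.

The resulting sets $U$ cover the sphere, whose area is at least $2\omega_D$. Therefore

$$2\le4Nk(k-1)^{3/2}\Big(\frac{2\sqrt k}{\alpha D}\Big)^D.$$

The claim follows from $2(k-1)^{3/2}\le k^2$. ∎

## VI. An Improved Bound

When $\alpha$ is close to 1, the inequality in (2) is nearly tight for antipodal states. This forces the differences of the vectors $\mu_x$ to concentrate, which lets us use a smaller $\rho$. Put

$$\gamma=\frac{1-\alpha}{\alpha},\qquad r=12\sqrt\gamma.$$

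**Lemma 9:** For $x,z\in S$, let $\nu=\mu_x-\mu_{-z}$, and let $\sigma_s\in\{\pm1\}$ be the sign of $\nu(s)$. Then

$$\sum_s|\nu(s)|\,|s-\sigma_sz|^2\le4\gamma+|x-z|^2.$$

*Proof:* By (2), the left side equals $2\|\nu\|_1-2\langle x+z,z\rangle$. This is at most $4(1+\gamma)-2-2\langle x,z\rangle$, which equals the right side. ∎

**Lemma 10:** If $\gamma\le1/4$, each block is covered by at most $2\cdot6^k$ balls of radius $r$ centered at states.

*Proof:* Take a maximal set $x_1,\dots,x_M$ in the block with $|x_i-x_j|>r$ and $|x_i+x_j|>r$ for $i\neq j$. The balls of radius $r$ about the points $\pm x_i$ cover the block.

Let $\nu_i=\mu_{x_i}-\mu_{-x_i}$, and let $U_i$ be the set of states within $r/2$ of $x_i$ or $-x_i$. The sets $U_i$ are disjoint. The identity in (2) gives $\|\nu_i\|_1\ge2$. By Lemma 9, the mass of $|\nu_i|$ outside $U_i$ is at most $16\gamma/r^2=1/9$.

Consequently $\|\nu_i-\nu_j\|_1\ge4-4/9$ for $i\ne j$, and

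$$\|\mu_{x_i}-\mu_{x_j}\|_1\ge\frac{32}9-\|\mu_{-x_i}-\mu_{-x_j}\|_1\ge\frac{32}9-\frac52>1.$$

The vectors $\mu_{x_i}$ lie in a subspace of dimension at most $k$, because they come from one block. They are also within $\ell_1$-distance $5/2$ of each other. In that subspace, the balls of radius $1/2$ about them are disjoint and lie in a ball of radius 3. Hence $M\le6^k$. ∎

**Main Result 1: Lower bound on the number of pieces**

**Theorem 11:** For all $k\ge3$ and $\alpha\in(0,1)$,

$$N^*(k,\alpha)\ge\Big(\frac{c\,\alpha^2k}{1-\alpha}\Big)^{(k-2)/2}.$$

*Proof:* We use $D\ge k/3$, and absorb factors of the form $C^k$ into $c$. If $\gamma>1/576$, then $1-\alpha>1/577$ and Theorem 8 suffices.

Otherwise $r\le1/2$. By Lemma 10, split each block into at most $2\cdot6^k$ groups, each within distance $r$ of a state $z$. Since $|\pi_zs|\le|s\pm z|$, Lemma 9 and Cauchy–Schwarz give, for every $x$ in such a group,

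$$\sum_s|\mu_x(s)-\mu_{-z}(s)|\,|\pi_zs|\le\sqrt{(2+2\gamma)\cdot148\gamma}\le17.5\sqrt\gamma.$$

By the triangle inequality, (3) holds with $\rho=35\sqrt\gamma$. We may take $b=1/2$, because $1-r^2/2-h\ge1/2$. Summing the areas in Lemma 7 gives

$$N\ge\frac1{2k\,6^k}\Big(\frac D{35\sqrt{\gamma k}}\Big)^D.$$

The result follows from $1/\gamma\ge\alpha^2/(1-\alpha)$. ∎

## VII. Piecewise Linear Interpolation

We now consider arbitrary features. Put $p=k-1$, write the row of $\Phi$ at $s$ as $(1,x_s)$, and let $K=\operatorname{conv}\{x_s\}\subset\mathbb R^p$. We identify $L$ with the affine functions on $\mathbb R^p$. An invertible affine change of coordinates leaves $L$ unchanged.

We recall a theorem of Arya, da Fonseca and Mount.

**Theorem 12 ([12]):** Let $K\subset\mathbb R^p$ be a convex body with centroid 0, and let $0<t\le1$. Then $K$ is covered by at most $C^pt^{-(p-1)/2}$ sets $z_j+M_j$, where each $M_j=-M_j$ is a convex body and $z_j+2M_j\subset(1+t)K$.

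**Lemma 13:** Every convex body $M=-M$ in $\mathbb R^p$ contains a basis $e_1,\dots,e_p$ with the following property. For each $t>0$, the body splits into at most $7^p(1+2\sqrt p/t)^p$ sets, each of diameter at most $t$ in the $\ell_1$-norm of this basis.

*Proof:* We may assume that $\mathbb B$ is the ellipsoid of least volume containing $M$. The Dvoretzky–Rogers lemma [13] then provides unit vectors $e_l\in M$ with

$$|\det(e_1,\dots,e_p)|\ge(p!/p^p)^{1/2}\ge e^{-p/2}.$$

Consider the lattice generated by the vectors $\sigma e_l$, where $\sigma=t/(2p)$. Round the coordinates of $x\in M$ to neighboring multiples of $\sigma$, independently and without bias. The expected squared Euclidean error is at most $p\sigma^2/4$. So some outcome $q$ has $|x-q|\le\sigma\sqrt p/2$, and its $\ell_1$-error is at most $t/2$. Group the points $x$ by this choice of $q$.

The Gram–Schmidt boxes centered at lattice points tile $\mathbb R^p$. Each has volume at least $\sigma^pe^{-p/2}$ and circumradius at most $\sigma\sqrt p/2$. The number of groups is therefore at most

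$$\omega_p(1+\sigma\sqrt p)^p\sigma^{-p}e^{p/2}.$$

Now use $\omega_p\le(2\pi e/p)^{p/2}$ and $e\sqrt{2\pi}<7$. ∎

**Main Result 2: Matching upper bound**

**Theorem 14:** Let $k^{-1/2}\le\alpha<1$. Every $\Phi$ obeying Assumption 1 has a linear admissible projection with at most

$$\Big(\frac{C\alpha^2k}{1-\alpha}\Big)^{(k-2)/2}$$

pieces. On every MDP, $\Pi T$ is a contraction with factor $(1+\alpha)/2$, and its fixed point is within $4\varepsilon/(\alpha(1-\alpha))$ of $J^*$.

*Proof:* Put $t=(1-\alpha)/(4\alpha)$ and $\lambda=1+2t=(1+\alpha)/(2\alpha)$. Say that $\mu\in\mathbb R^S$ *represents* $x$ if $\sum_s\mu(s)(1,x_s)=(1,x)$.

It suffices to represent every $x\in K$ by a vector $\mu_x$ with $\|\mu_x\|_1\le\lambda$, so that $\mu_x$ is affine on each of the stated number of subsets of $K$. Indeed, $(\Pi y)(s)=\mu_{x_s}^\top y$ is then linear, fixes $L$ and has that many pieces, and Lemma 1 applies.

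*Case $\alpha<1/5$.* Apply Lemma 13 to $M=K-K$, which contains a translate of $K$. Write $e_l$ as the difference of the points represented by two probability vectors $\nu_l$ and $\nu_l'$. In each resulting subset of $K$, fix a point $q$, represented by a probability vector $\nu$. For $x=q+\sum_l\theta_le_l$ in that subset, put

$$\mu_x=\nu+\sum_l\theta_l(\nu_l-\nu'_l).$$

Then $\|\mu_x\|_1\le1+2t$. Since $t\ge1/(5\alpha)$, there are at most $(77\alpha\sqrt k)^p$ subsets.

*Case $\alpha\ge1/5$.* Here $t\le1$. Move the centroid of $K$ to 0 and apply Theorem 12. Split each $z_j+M_j$ by Lemma 13 into sets of diameter at most 1. In each set fix a point $q$, and split further by the signs of the coordinates $\theta_l$ of $x-q$. On each part,

$$x=\Big(1-\sum_l|\theta_l|\Big)q+\sum_l|\theta_l|\,(q\pm e_l),$$

with fixed signs. This is a convex combination of fixed points of $z_j+2M_j\subset(1+t)K$, and its weights are affine in $x$.

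A point of $(1+t)K$ is represented by $(1+t)\nu-t\nu_0$, where $\nu$ and $\nu_0$ are probability vectors and $\nu_0$ represents 0. Substituting these representations gives $\|\mu_x\|_1\le1+2t$. The number of parts is at most

$$C^pt^{-(p-1)/2}\cdot14^p(1+2\sqrt p)^p.$$

Both counts have the stated form, because $p\le2(k-2)$ and $\sqrt k\le2^{k-2}$. ∎

## VIII. Sparse Least Upper Bound Projections

The output of the projection in Theorem 14 need not be the minimum of its pieces. That form can be restored at the cost of a constant factor in the exponent when $\alpha\ge1/2$.

**Theorem 15:** For every $\alpha\in(0,1)$ and every $\Phi$ obeying Assumption 1, there is an admissible projection whose outputs are pointwise minima of at most $(Ck/(1-\alpha))^{6k}$ elements of $L$. On every MDP, $\Pi T$ is a contraction with factor $(1+\alpha)/2$, and its fixed point is within $5\varepsilon/(1-\alpha)$ of $J^*$.

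*Proof:* By John's theorem, we may assume $p^{-1}\mathbb B\subset K\subset\mathbb B$. Extend (1) to $x\in K$ by

$$\Lambda_y(x)=\min\{u(x):u\in L,\ u\ge y\}.$$

This function is concave in $x$ and 1-Lipschitz in $y$. Also $\Lambda_0=0$ and $\Lambda_{y+v}=\Lambda_y+v$ for $v\in L$.

Put $\delta=(1-\alpha)/10$. Let $\xi$ have independent coordinates, each with a fixed smooth even bump density rescaled to $[-\delta p^{-3/2},\delta p^{-3/2}]$. Then $\xi\in\delta K$. Let $\Delta(y)$ be the max-norm distance from $y$ to $L$, and define on $K$

$$F_y(x)=\mathbf E\,\Lambda_y\big((1-\delta)x+\xi\big),\qquad f_y(x)=\frac{F_y(x)-\delta F_y(0)}{1-\delta}-\delta\,\Delta(y)|x|^2.$$

Then $f_0=0$, $f_{y+v}=f_y+v$, and $f_y(x)$ is $(1+4\delta)$-Lipschitz in $y$. Differentiating the density of $\xi$ gives, with $Q=Cp^4/\delta^2$,

$$|\nabla f_y-\nabla f_{y'}|\le Q\|y-y'\|_\infty,\qquad2\delta\Delta(y)I\preceq-\nabla^2f_y\preceq Q\Delta(y)I.\tag{5}$$

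For the last inequality, first subtract from $y$ a nearest point of $L$, so that $|\Lambda_y|\le\Delta(y)$. The middle inequality follows from the concavity of $F_y$.

Fix an $\eta$-net of $K$ with at most $(3/\eta)^p$ points, where $\eta=(\delta/Q)^{3/2}$. Let $\ell_{y,q}\in L$ be the tangent plane of $f_y$ at the net point $q$, and set $\Pi y=\min_q\ell_{y,q}$. This projection obeys (P1) and has the stated number of pieces. By (5),

$$\delta\Delta(y)|x-q|^2\le\ell_{y,q}(x)-f_y(x)\le\tfrac12Q\Delta(y)|x-q|^2.$$

So the minimum at $x$ is attained among the net points with $|x-q|\le\eta\sqrt{Q/\delta}=\delta/Q$. This set does not depend on $y$, and for each of its points $\ell_{y,q}(x)$ is $(1+5\delta)$-Lipschitz in $y$. Lemma 1 applies with $\lambda=1+5\delta\le3/2$. ∎

**Main Result 3: The cost of property (P1)**

We now weaken (P1) to the requirement that $\Pi$ fix $L$. The construction below is a $(\min,+)$ projection, of the kind discussed in [1], over a dictionary with many scales, as in Whitney's extension method. The lower bound combines Lindenstrauss's averaging of derivatives [10] with a rank estimate in the spirit of [11].

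**Theorem 16:** Let $k\ge3$ and $\alpha\in(0,1)$.

(a) For every $\Phi$ obeying Assumption 1, there is a projection that fixes $L$, satisfies $\Pi y\ge y$, and outputs pointwise minima of at most $(C/(1-\alpha))^{k+1}$ elements of $L$. It has the contraction factor and error bound of Theorem 15.

(b) There is a $\Phi$ for which every projection that fixes $L$ and makes $\Pi T$ a max-norm contraction on all MDPs needs at least $\frac{\alpha}{4k}e^{\alpha^2(k-1)/8}$ pieces.

*Proof of (a):* Put $\delta=(1-\alpha)/4$. For each $R\in\{2^i:i\in\mathbb Z\}$, fix a maximal $(\delta R/32)$-separated subset $\mathcal N_R$ of $L$ in the max-norm. For $v\in\mathcal N_R$ and $\tau=\|y-v\|_\infty$, let

$$u_{R,v}=v+\big((1+\delta)\tau+\delta|\tau-R|\big)\mathbf 1,\qquad\Pi y=\inf_{R,v}u_{R,v}.$$

Each term is $(1+2\delta)$-Lipschitz in $y$, and

$$u_{R,v}\ge y+\delta R\,\mathbf 1.\tag{6}$$

So $\Pi$ is $(1+2\delta)$-Lipschitz and $\Pi y\ge y$. Letting $R\to0$ shows that $\Pi y=y$ on $L$. Lemma 1 now applies, and it remains to count the pieces for $y\notin L$.

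Take any $v\in L$ and put $\tau=\|y-v\|_\infty$. Choose a scale $R'\in(2\tau/3,4\tau/3]$ and a point $v'\in\mathcal N_{R'}$ within $\delta R'/32$ of $v$. Then $\|y-v'\|_\infty\le2R'$, and

$$u_{R',v'}\le v+\Big((1+\delta)\tau+\frac{\delta\tau}3+\frac{\delta R'}8\Big)\mathbf 1\le v+\Big(1+\frac{3\delta}2\Big)\tau\mathbf 1.\tag{7}$$

A term $u_{R,v}$ with $\tau>2R$ exceeds the right side of (7). We may therefore keep only the pairs with $\tau\le2R$, and these have $R\ge\Delta(y)/2$.

Applying (7) to a point of $L$ nearest to $y$ gives a retained term that is at most $y+3\Delta(y)\mathbf 1$. By (6), we may also discard all scales $R>3\Delta(y)/\delta$.

At most $\log_2(12/\delta)$ scales remain. At each scale, the retained points are within $4R$ of each other, so a volume comparison bounds their number by $(1+256/\delta)^k$. ∎

*Proof of (b):* Take a maximal set of unit vectors $x_1,\dots,x_m\in\mathbb R^{k-1}$ with $|\langle x_i,x_j\rangle|\le\alpha/2$ for $i\ne j$. A cap $\{x:\langle x,z\rangle\ge t\}$ has normalized area at most $e^{-(k-1)t^2/2}$ [14]. So maximality gives $m\ge\frac12e^{\alpha^2(k-1)/8}$. Let the states be the points $\pm x_i$, with features $(1,s)$.

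The MDP with $TJ=\alpha J$ shows that $\Pi$ is $(1/\alpha)$-Lipschitz. Suppose it has $N$ pieces. By Lemma 5, at almost every point its derivative $A$ has rank at most $Nk$ and max-norm operator norm at most $1/\alpha$.

The matrix $B_{ij}=A_{x_i,x_j}-A_{x_i,-x_j}$ obeys the same two bounds, so $\operatorname{tr}B\le Nk/\alpha$. With $v_i=\langle x_i,\cdot\rangle\in L$, it follows that

$$\frac1m\sum_i(Av_i)(x_i)=\frac1m\sum_{i,j}B_{ij}\langle x_i,x_j\rangle\le\frac12+\frac{Nk}{\alpha m}.\tag{8}$$

Average $A$ over $y=\Phi\theta+w$, with $\theta$ uniform on $[-R,R]^k$ and $w$ independently uniform on $[0,1]^S$. We have $\|\Pi y-\Phi\theta\|_\infty\le1/\alpha$. Integration along each coordinate of $\theta$ therefore gives $\mathbf E[A]\Phi\to\Phi$ as $R\to\infty$. The mean of the left side of (8) tends to 1, so $N\ge\alpha m/(2k)$. ∎

## IX. Discussion

### A. On the two properties

For fixed $\alpha$ and large $k$, the worst-case number of pieces $N$ behaves as follows.

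| Requirement on the projection | $\log N$ |
|---|---|
| (P1) and (P2) | $\frac12k\log k+O_\alpha(k)$ |
| (P1), (P2) and pointwise minimum form | $\Theta(k\log k)$ |
| Fixes $L$, and $\Pi T$ always contracts | $\Theta_\alpha(k)$ |

Property (P2) is also needed for the superexponential bound. Take $\Pi$ from Theorem 16(a), let $w(y)\in L$ be the least squares fit of $y$, and put $\Pi'y=w(y)+\Pi(y-w(y))$. This map obeys (P1), and $\|\Pi'y-v\|_\infty\le(1+2\delta)\|y-v\|_\infty$ for all $v\in L$. Its iterates therefore have limiting error at most $5\varepsilon/(1-\alpha)$. For large $k$, however, Theorem 11 forces it to have two fixed points on some MDP with the hard features.

### B. On the discount factor

One piece suffices for $\alpha<1/\sqrt k$. By Theorem 8, exponentially many are already needed at $\alpha=\kappa/\sqrt k$ for any fixed $\kappa>2$. For fixed $k$ and $\alpha\to1$, the exact order is $(1-\alpha)^{-(k-2)/2}$.

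The queuing example of [1] shows what is gained over $\Gamma$. Its features include $1$, $s$ and $s^2$, so a steep parabola can touch any $y$ from above at any chosen state. Hence $\Pi_\Gamma$ is the identity, and it needs at least $n/k$ pieces for generic $y$. For the four features used there, Theorem 14 needs $O(1/(1-\alpha))$ pieces, whatever the buffer size.

### C. On what is counted

Theorem 11 cannot be obtained by counting parameters. By [15], a convex body $K$ with centroid 0 lies in a polytope inside $(1+t)K$ with $2^{O_t(k)}$ vertices. Interpolating between those vertices, as in Theorem 14, gives an admissible linear projection of rank $2^{O_\alpha(k)}$. The extra factor $k^{k/2}$ comes from volume, as it does in Hadamard-type lower bounds for triangulations of the cube [16].

Our bounds count the weight vectors in an explicit representation such as that of $\Gamma$. They do not bound the time needed to evaluate an implicit representation at one state, and they do not cover projections that use the transition model. The upper bounds assert existence, and we make no claim about the cost of constructing the projections.

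## X. Conclusion

The $n$ pieces of the LUB projection can be replaced by a number that depends only on $k$ and $\alpha$, while keeping the contraction property and an $O(\varepsilon/(1-\alpha))$ error bound. Among projections with properties (P1) and (P2), the best worst-case number is $(\Theta(\alpha^2k/(1-\alpha)))^{(k-2)/2}$ for $\alpha\ge k^{-1/2}$. At a fixed discount factor, weakening (P1) to exactness on the span removes the factor $k^{k/2}$. It remains open whether the pointwise minimum form can attain the exponent $(k-2)/2$.
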